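# A Sharp Super-Polynomial Lower Bound for Asynchronous Federated Learning with Self-Normalized Periodic Aggregation and Static Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Asynchronous Federated Learning (AFL) with periodic aggregation, the server averages whichever updates arrive in each round. FedLuck tunes the local updating frequency and compression rate of each device using a convergence bound that is quadratic in the maximum staleness. We determine the best possible guarantee in terms of this staleness. Suppose that devices start together and report with fixed periods at most $\tau$, that the losses are smooth with bounded gradients and bounded noise variance, and that all parameters are constant over time. The number of rounds needed to guarantee root-mean-square gradient norm $\varepsilon$ for all such periods is

$$\tau^{(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$$

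as $\tau\to\infty$, provided that $\log\log\tau=o(\log(1/\varepsilon))$ and $\log(1/\varepsilon)=\tau^{o(1)}$. In particular, no bound polynomial in $\tau$ and $1/\varepsilon$ exists. The lower bound holds for all local updating frequencies, compression rates, device weights and learning rates, already on one-dimensional convex losses with exact gradients. It arises because dividing by the number of arrivals ties the influence of each device to the sieve of Eratosthenes. Removing this division, or padding the periods to powers of two, restores a polynomial rate.

## 1 Introduction

AFL with periodic aggregation [2] lets devices train at their own speeds while the server updates the model at regular intervals. Song et al. [1] study this protocol with local updating and top-$k$ compression. Their framework, FedLuck, fixes a local updating frequency and a compression rate for each device before training. Device $i$ then reports once every $\tau_i$ rounds, and the server averages the reports of each round. For fixed compression rates, Corollary 1 of [1] bounds the mean squared gradient norm after $T$ rounds by $O(\tau_{\max}^2/\sqrt T)$. FedLuck selects its parameters by minimizing the dominant term of that bound.

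Two obstacles to such a guarantee are known. First, top-$k$ compression without error feedback can diverge on heterogeneous data [7]. Second, devices that take more steps or report more often pull the model toward their own objectives [3, 4, 5]. Both have remedies among the parameters that FedLuck controls: compress less, and give slow devices more weight per report. Mahran et al. [5] prove that static rescaling gives asynchronous SGD a polynomial rate when the periods divide one another. Their server does not divide by the number of arrivals. Wang and Ji [6] allow normalized weights and bound the error by their imbalance over a window of rounds. The oracle lower bounds for compressed and for asynchronous training in [8, 9] are also polynomial.

These results suggest that the bound of [1] should hold, perhaps with a different power of $\tau_{\max}$, once the devices are correctly weighted. The schedule is known in advance, and every device reports in every window of $\tau_{\max}$ rounds. However, the weight of a report depends on which other devices report with it. The works above do not determine how long these weights take to even out.

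This leads to our question: **if all static parameters are chosen optimally, what convergence guarantee in terms of the maximum staleness can periodic aggregation achieve?** Our contributions, for fixed periods and a common start, are as follows.

- **A lower bound for every static tuning.** For $T=\tau^u$ with $\tau$ large and $2\le u\le\tau^{1/10}$, we give $O(\tau)$ devices with periods at most $\tau$ on which every tuning has worst-case error at least $(Cu\log u)^{-u}/\log\tau$. Thus any fixed power of $\tau$ rounds leaves error $\Omega(1/\log\tau)$.
- **A matching upper bound.** In the range stated in the abstract, we determine the round complexity, including the leading constant in its exponent. For $\varepsilon=1/\tau$ it is $\exp((1+o(1))\log^2\tau/\log\log\tau)$.
- **The correct staleness factor.** Even with optimal tuning, the factor $\tau^2$ in a bound of the form $\tau^2/\sqrt T$ must be replaced by $\exp(\tau^{\Theta(1)})$. It can be lowered to $O(\sqrt\tau)$ if the periods are powers of two or the normalization is removed.

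The number-theoretic phenomenon behind these results is classical. Irregularities of sifted integers were exploited by Maier [10], and oscillations of size $u^{-(1+o(1))u}$ were studied in [11, 12]. The corresponding upper estimate is the fundamental lemma for the Kubilius model [13]. Our contribution is to show that these irregularities determine the complexity of periodic aggregation and that no static weights can cancel them. We prove the two sieve estimates in the forms we need.

## 2 Preliminaries and Problem Formulation

### 2.1 Federated Learning

There are $N$ devices with local losses $F_1,\dots,F_N$, and the global loss is $F=\frac1N\sum_iF_i$. On receiving a global model $\mathbf w^s$, device $i$ sets $\mathbf w_i^{s,0}=\mathbf w^s$ and computes

$$\mathbf w_i^{s,j+1}=\mathbf w_i^{s,j}-\eta_l\nabla F_i(\mathbf w_i^{s,j},\xi_i^{s,j})\quad(0\le j<k_i),\qquad \mathbf g_i^s=\mathbf w_i^{s,0}-\mathbf w_i^{s,k_i}.$$

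It uploads $\mathrm{Top}_{\delta_i}(\mathbf g_i^s)$, which keeps the fraction $\delta_i\in(0,1]$ of coordinates of largest magnitude, and at least one coordinate.

Logarithms are natural. The letter $C$ and the constants in $O(\cdot)$ are absolute and may change between occurrences. We write $\omega(d)$ for the number of distinct prime factors of $d$.

### 2.2 AFL with Periodic Aggregation

In [1], a local step takes time $\alpha_i$, a full upload takes time $\beta_i$, and a round lasts $\tilde T$. The *period* of device $i$, which is also its staleness, is

$$\tau_i=\lceil(k_i\alpha_i+\delta_i\beta_i)/\tilde T\rceil.$$

All devices start from $\mathbf w^0$ and receive the new model after each report. Hence the devices reporting in round $t\ge1$ form the set $\mathbf S^t=\{i:\tau_i\mid t\}$. We study the *self-normalized* update

$$\mathbf w^t=\mathbf w^{t-1}-\frac{\eta_g}{A^t}\sum_{i\in\mathbf S^t}c_i\,\mathrm{Top}_{\delta_i}(\mathbf g_i^{t-\tau_i}),\qquad A^t=\sum_{j\in\mathbf S^t}a_j.\tag{1}$$

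The model is unchanged when $\mathbf S^t$ is empty. FedLuck is the case $a_i=c_i=1$, up to a shift of the round index. General $a_i,c_i$ also cover rescaling by speed and normalized weights based on data size or age, of the form used in [2].

A *tuning* is a choice of positive parameters $\eta_g,\eta_l,(k_i,\delta_i,a_i,c_i)_{i\le N}$ that stay constant during training. It may depend on the periods and on $T$, but not on the losses.

We treat the periods as given, because a guarantee in terms of $\tau_{\max}$ must cover all of them. Any tuning is compatible with any periods on suitable hardware. Moreover, FedLuck's own rule produces every list of periods $\tau_i\ge2$. That rule minimizes

$$\phi(k,\delta)=\frac{(k\alpha_i+\delta\beta_i)^2(2-\delta)+\tilde T^2}{\tilde T^2k\sqrt\delta}$$

over a box with $k\ge k_{\min}$. Take $k_{\min}\alpha_i=(\tau_i-\frac12)\tilde T$ and $\beta_i=\tilde T/2$. Then $\partial_k\phi$ has the sign of $(2-\delta)(k^2\alpha_i^2-\delta^2\beta_i^2)-\tilde T^2$, which is positive. So the rule selects $k_{\min}$, and the resulting period is $\tau_i$.

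For real $t\ge0$, define the accumulated weight and the effective step of device $i$ by

$$W_i(t)=\sum_{1\le s\le t,\ \tau_i\mid s}\frac1{A^s},\qquad \gamma_i=\eta_g\eta_lk_ic_i.$$

The long-run weight $\pi_i=\lim_{t\to\infty}W_i(t)/t$ exists because the schedule is periodic.

## 3 The Limits of Joint Tuning under Periodic Aggregation

We first give two examples that explain the role of the periods, and then state the results. The proofs are in Sec. 4.

### 3.1 Illustrative Examples

Take $a_i=c_i=1$ and two devices with periods 2 and 3. Every six rounds they accumulate weights $5/2$ and $3/2$. Choosing $k_1:k_2=3:5$ therefore balances them exactly over each six-round window.

Now let the periods be all the primes up to $\tau$. A round $t\in(\tau,\tau^2]$ is empty exactly when $t$ is prime. Near $t=\tau^2$, the density of empty rounds is thus about $0.5/\log\tau$. By Mertens' theorem, their long-run density is about $0.5615/\log\tau$. Every device has reported at least $\tau$ times by round $\tau^2$, but the schedule has not reached its long-run statistics. Our lower bound turns a drift of this kind into optimization error.

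### 3.2 Main Results

We use the assumptions of [1] with constants normalized to one, and we assume $F(\mathbf w^0)-\inf F\le1$.

**Assumption 1** (Bounded local variance). Stochastic gradients use fresh independent samples, are unbiased, and satisfy $\mathbb E\|\nabla F_i(\mathbf w,\xi)-\nabla F_i(\mathbf w)\|^2\le1$.

**Assumption 2** (Smoothness). Each $\nabla F_i$ is $1$-Lipschitz.

**Assumption 3** (Bounded gradient). $\|\nabla F_i(\mathbf w)\|\le1$ for all $i$ and $\mathbf w$.

Bounded heterogeneity follows from Assumption 3. The variance assumption is printed in [1] without the square. Our lower bound has no noise, so it holds under either reading.

For given periods and a given tuning, let

$$\mathrm{err}_T=\sup\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^t)\|^2\Big)^{1/2},$$

where the supremum is over all instances satisfying the assumptions. For real $\tau\ge2$, the best guarantee at staleness $\tau$ is

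$$\mathcal E(T,\tau)=\sup_{N,\ \tau_1,\dots,\tau_N\le\tau}\ \inf_{\text{tunings}}\ \mathrm{err}_T.$$

In both theorems, $\tau\ge\tau_0$ for an absolute constant $\tau_0$, and $T=\tau^u$ is an integer with $2\le u\le\tau^{1/10}$.

**Theorem 1** (Lower bound). *There is a list of at most $6\tau$ periods in $[2,\tau]$, depending on $\tau$ and $T$, for which every tuning satisfies*

$$\mathrm{err}_T\ge\frac{(Cu\log u)^{-u}}{\log\tau}.$$

*This remains true when the instances are restricted to one-dimensional convex losses with exact gradients.*

These instances embed in one coordinate of any dimension. Compression is then lossless, so error feedback does not help.

**Theorem 2** (Upper bound). *For every $N$ and all periods at most $\tau$, some tuning with $a_i=c_i=\delta_i=\eta_g=1$ satisfies*

$$\mathrm{err}_T\le C^u\,u^{-u(1-3\log u/\log\tau)}\log^3\tau.$$

**Corollary 1** (Round complexity). *Let $\ell=\log(1/\varepsilon)$. Suppose that $\tau\to\infty$, $\ell/\log\log\tau\to\infty$ and $\ell=\tau^{o(1)}$. Then the least $T$ with $\mathcal E(T,\tau)\le\varepsilon$ is*

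$$\tau^{(1+o(1))\,\ell/\log\ell}.$$

**Corollary 2** (Staleness factor). *Let $K(\tau)$ be the least number such that $\mathcal E(T,\tau)^2\le K(\tau)/\sqrt T$ for all $T$. For large $\tau$,*

$$\exp(\tau^{1/10})\le K(\tau)\le\exp(C\tau).$$

Thus the rate in Corollary 1 of [1] does not hold in general, and no static reweighting recovers it. The next statement shows that both the normalization and the arithmetic of the periods are needed for the lower bound. Padding periods to powers of two was proposed for asynchronous SGD in [5].

**Corollary 3** (Two remedies). *Suppose that all periods are powers of two, or that $A^t$ in (1) is replaced by $1$. Then, for every $T$, some tuning without compression has $\mathrm{err}_T^2=O(\sqrt{\tau_{\max}/T})$.*

## 4 Proofs

We use the prime number theorem, the bound $\mathrm{lcm}(1,\dots,n)=e^{O(n)}$, and three further standard facts.

- **Mertens' estimates.** We have $\sum_{p\le y}1/p=\log\log y+\mathrm{const}+o(1)$, $\sum_{p\le y}(\log p)/p=O(\log y)$, and $\prod_{p\le y}(1-1/p)=\Theta(1/\log y)$.
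- **Primes in short intervals** [15]. For large $A$ and $A^{2/3}\le B\le A$, the interval $(A,A+B]$ contains at least $B/(2\log A)$ primes.
- **Chebyshev's extremal inequality** [16]. A real polynomial $R$ of degree at most $D$ satisfies $|R(-1)|\le6^D\max_{[0,1]}|R|$. The exact factor is the value at $3$ of the Chebyshev polynomial of degree $D$.

### 4.1 Small Error Forces Proportional Weights

Fix the periods and a tuning. Let $E$ be the value of $\mathrm{err}_T$ over one-dimensional convex instances with exact gradients. Put $\Gamma(t)=\sum_i\gamma_iW_i(t)$. For $b\in[-1,1]^N$ with mean $\bar b$, define

$$X_b(t)=\frac1{\Gamma(t)}\sum_i(b_i-\bar b)\gamma_iW_i(t),$$

with $X_b(t)=0$ when $\Gamma(t)=0$. This function is constant on each interval $[n,n+1)$, and $|X_b|\le2$.

**Lemma 1.** *For every $b\in[-1,1]^N$, we have $\int_0^T|X_b(t)|\,dt\le12ET$.*

*Proof.* Fix $s\in(0,2]$. Let $f$ be a convex function with

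$$f'(w)=\max\{-s/4,\ \min\{s/4,\ w+s/4\}\}.$$

Take $w^0=0$ and $F_i(w)=f(w)+(b_i-\bar b)w/4$. Then $F=f$, and all the assumptions hold.

Every derivative of $F_i$ is at most $(b_i-\bar b+s)/4$, wherever it is evaluated. Summing (1) therefore gives

$$w^t\ge-\Gamma(t)\,(X_b(t)+s)/4.$$

If $X_b(t)\le-s$, then $w^t\ge0$ and $F'(w^t)=s/4$. So this happens for at most a fraction $16E^2/s^2$ of the rounds $0,\dots,T-1$. Applying the same argument to $-b$ and integrating over $s$, we get

$$\frac1T\int_0^T|X_b|\le\int_0^\infty\min\{1,32E^2/s^2\}\,ds=2\sqrt{32}\,E\le12E.\qquad\square$$

Assume $\Gamma(T/2)>0$ and set $\hat\Gamma=\Gamma/\Gamma(T/2)$, so that $0\le\hat\Gamma\le1$ on $[0,T/2]$. The next lemma shows that any combination of the $W_i$ that is spread over the devices is close to a multiple of $\hat\Gamma$.

**Lemma 2.** *Let $Z=\sum_i\lambda_iW_i$, where $\lambda_i\ge0$ and $\lambda_iW_i(T)\le M/N$ for all $i$ and some $M>0$. Then there is $\kappa_Z\in[0,2M]$ with*

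$$\int_0^{T/2}|Z-\kappa_Z\hat\Gamma|\le48MET.$$

*Proof.* Let $\mathcal B=\{i:\gamma_iW_i(T)<\Gamma(T/2)/(2N)\}$. For $t\in[T/2,T]$, each $i\in\mathcal B$ has $\gamma_iW_i(t)/\Gamma(t)\le1/(2N)$. Hence $X_{\mathbf 1_{\mathcal B}}(t)\le-|\mathcal B|/(2N)$ on that interval, and Lemma 1 gives $|\mathcal B|/N\le48E$. It follows that

$$\int_0^{T/2}\sum_{i\in\mathcal B}\lambda_iW_i\le24MET.$$

Now set $b_i=0$ on $\mathcal B$ and $b_i=\lambda_i\Gamma(T/2)/(2M\gamma_i)$ elsewhere. By the definition of $\mathcal B$, we have $0\le b_i\le\lambda_iNW_i(T)/M\le1$. Moreover,

$$\sum_{i\notin\mathcal B}\lambda_iW_i(t)=2M\hat\Gamma(t)\,(\bar b+X_b(t)).$$

Take $\kappa_Z=2M\bar b$. By Lemma 1, the term containing $X_b$ contributes at most $24MET$ to the integral. $\square$

### 4.2 The Hard Periods

Let $y=\tau/2$ and $x=T/4$. Let $\mathcal P$ be the set of primes in $(y^{1/4},y]$, all of which are odd for large $\tau$, and let $P$ be their product.

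For $Q\subseteq\mathcal P$, *system $Q$* uses the periods $2$, $p$ and $2p$ for $p\in Q$. It has $n_q=\lceil\tau/q\rceil$ devices of each period $q$. Since $\sum_{p\in\mathcal P}1/p\to\log4$, for large $\tau$ we have

$$N\le\tau+3\tau\sum_{p\in\mathcal P}\frac1p\le6\tau.$$

Let $V(t)$ count the nonempty rounds up to $t$, and let $U(t)=\lfloor t/2\rfloor$ count the even rounds. Neither depends on the tuning. We measure deviation from linear growth by

$$\Lambda(Z)=\int_0^{2x}Z-4\int_0^xZ.$$

This functional vanishes on multiples of $t$ and satisfies $|\Lambda(Z)|\le3\int_0^{T/2}|Z|$. In particular, $|\Lambda(U)|\le3T/2$.

**Lemma 3.** *For every $Q$ and every tuning of system $Q$, we have $|\Lambda(V-U)|\le C(ET^2+T)$.*

*Proof.* All devices of period $q$ have the same accumulated weight, which we call $W_{[q]}$. Let $A_q$ be the sum of their parameters $a_i$. Then

$$V=\sum_qA_qW_{[q]},\qquad U=A_2W_{[2]}+\sum_{p\in Q}(A_p+A_{2p})W_{[2p]}.\tag{2}$$

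The first identity says that the normalized weights in a nonempty round sum to one. The second says the same for even rounds, in which period $p$ reports exactly when period $2p$ does.

In both identities, the coefficient $B_q$ of $W_{[q]}$ is at most $A^s$ whenever $q\mid s$. Hence $B_qW_{[q]}(T)\le T/q$. Spread this coefficient equally over the devices of period $q$ by setting $\lambda_i=B_q/n_q$. Then

$$\lambda_iW_i(T)\le T/\tau\le6T/N.$$

Lemma 2 with $M=6T$ gives $\kappa_U,\kappa_V\in[0,12T]$ such that

$$\int_0^{T/2}|U-\kappa_U\hat\Gamma|\le288ET^2,\qquad\int_0^{T/2}|V-\kappa_V\hat\Gamma|\le288ET^2.$$

If $288E>1/40$, the lemma is trivial because $|\Lambda(V-U)|=O(T^2)$. Otherwise, use $\int_0^{T/2}U\ge T^2/20$, which holds for $T\ge40$. Together with $\hat\Gamma\le1$, it gives $\kappa_U\ge T/20$. The ratio $r=\kappa_V/\kappa_U$ is therefore at most $240$, and

$$\int_0^{T/2}|V-rU|\le241\cdot288\,ET^2.$$

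The lemma follows from $\Lambda(V-U)=\Lambda(V-rU)+(r-1)\Lambda(U)$. $\square$

It remains to find $Q$ for which $|\Lambda(V-U)|$ is large. Write $x=y^v$.

**Lemma 4.** *There is an absolute constant $v_0$ such that, if $v_0\le v\le y^{1/8}$, then $P$ has at least $x(Cv\log v)^{-v}/\log y$ divisors in $[x,3x/2]$.*

*Proof.* Put

$$\theta=\frac1{\log v},\qquad m=\Big\lceil\frac{v-3/8}{1-\theta}\Big\rceil,\qquad\nu=\frac{v-3/8}m.$$

For large $v_0$ we have $\theta\le1/20$, $\ 0.9\le\nu\le1-\theta$ and $m\le v(1+2\theta)$. Split $(\nu-\theta/2,\nu+\theta/2]$ into $m$ equal half-open intervals. For each $j\le m$, choose a prime $q_j$ with $\log_yq_j$ in the $j$-th interval. These primes are distinct and lie in $(y^{4/5},y]$.

The range of $q_j$ has the form $(A,Ae^h]$, where

$$h=\frac{\theta\log y}m\ge\frac4v\ge A^{-1/3}.$$

The reciprocals of the primes in this range sum to at least $h/(4\log y)=\theta/(4m)$. For $h\le\log2$, this follows from the short-interval estimate with $B=A(e^h-1)$. For larger $h$, split the range into pieces of logarithmic length between $\frac12\log2$ and $\log2$.

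The midpoints of the $m$ intervals sum to $m\nu=v-3/8$. Hence $\xi=x/(q_1\cdots q_m)$ lies in $[y^{0.35},y^{0.4}]$. By the prime number theorem, $[\xi,3\xi/2]$ contains at least $\xi/\log y$ primes $q_0$, all in $(y^{1/4},y^{1/2})$.

Each product $q_0q_1\cdots q_m$ divides $P$ and lies in $[x,3x/2]$. The ranges of the primes are disjoint, so different choices give different products. Their number is at least

$$\frac x{\log y}\Big(\frac\theta{4m}\Big)^m.$$

Finally, $(4m/\theta)^m\le(8v\log v)^{v+2v/\log v}\le(8e^4v\log v)^v$. $\square$

As in [12], we now evaluate a generating function at a point where its terms reinforce one another. Here the generating function is a polynomial, and we control it with Chebyshev polynomials, as is done for approximate inclusion–exclusion in [14].

**Lemma 5.** *Under the hypothesis of Lemma 4, some $Q\subseteq\mathcal P$ satisfies*

$$|\Lambda(V-U)|\ge x^2(Cv\log v)^{-v}/\log y.$$

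*Proof.* Let $O_d(t)=\lfloor t/(2d)+1/2\rfloor$ count the odd multiples of $d$ up to $t$. The difference $V-U$ counts the odd rounds divisible by some prime of $Q$. By inclusion–exclusion,

$$V-U=-\sum_{d>1,\ d\,\mid\prod_{p\in Q}p}(-1)^{\omega(d)}O_d.$$

Put each prime of $\mathcal P$ into $Q$ independently with probability $z\in[0,1]$. Then $\mathbb E\,\Lambda(V-U)$ equals the polynomial

$$R(z)=-\sum_{d>1,\ d\mid P}(-z)^{\omega(d)}\Lambda(O_d).$$

Terms with $d>2x$ vanish. Every prime of $\mathcal P$ exceeds $y^{1/4}$, so $R$ has degree at most $4\log_y(2x)\le5v$.

The key point is that all the numbers $\Lambda(O_d)$ have the same sign. Let $\langle s\rangle$ denote the distance from $s$ to the nearest integer. Direct integration gives

$$\int_0^tO_d=\frac{t^2}{4d}-d\Big\langle\frac t{2d}\Big\rangle^2.$$

Since $\langle2s\rangle\le2\langle s\rangle$, it follows that

$$\Lambda(O_d)=d\Big(4\Big\langle\frac x{2d}\Big\rangle^2-\Big\langle\frac xd\Big\rangle^2\Big)\ge0.$$

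For $d\in[x,3x/2]$, the definition of $\Lambda$ gives $\Lambda(O_d)=2x-d\ge x/2$. There is no cancellation at $z=-1$, so Lemma 4 yields

$$|R(-1)|\ge\frac{x^2(Cv\log v)^{-v}}{2\log y}.$$

By Chebyshev's extremal inequality, some $z\in[0,1]$ has $|R(z)|\ge6^{-5v}|R(-1)|$. For this $z$, some outcome $Q$ has $|\Lambda(V-U)|\ge|R(z)|$. $\square$

**Proof of Theorem 1.** Suppose first that $u\ge v_0$. Since $x=2^{u-2}y^u$, for large $\tau$ we have

$$u\le v\le u+u/\log u\le y^{1/8}.$$

In particular, $(Cv\log v)^v\le(C'u\log u)^u$ for an absolute constant $C'$. Take $Q$ from Lemma 5, and note that it does not depend on the tuning. By Lemma 3, every tuning satisfies

$$E+\frac1T\ge\frac{(Cu\log u)^{-u}}{\log\tau}.$$

For large $\tau$ we have $Cu\log u\le\tau^{1/5}$ and $\log\tau\le\tau^{u/20}$. The right side is then at least $T^{-1/4}\ge2/T$, so the term $1/T$ can be absorbed by enlarging $C$.

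If $2\le u<v_0$, apply the case just proved with $T^{1/v_0}\in[\tau^{2/v_0},\tau]$ in place of $\tau$. This gives $E=\Omega(1/\log\tau)$, which is the claim after enlarging $C$ and $\tau_0$. $\square$

### 4.3 The Matching Upper Bound

In this subsection $a_i=1$ and all periods are at most $\tau$. Call the weights *$(H,\rho)$-balanced* if

$$|W_i(t+H)-W_i(t)-H\pi_i|\le\rho H\pi_i\quad\text{for all $i$ and all integers }t\ge0.$$

The next lemma is a version of the Kubilius fundamental lemma [13], proved by the usual truncation and Rankin's trick. We need it in every window, with a relative error independent of $N$.

**Lemma 6.** *If $2\le v\le\tau^{1/10}$ and $H\ge\tau^{v+2}$, the weights are $(H,\rho)$-balanced with $\rho=(C/v)^v\log^3\tau$.*

*Proof.* Fix $i$ and put $h(n)=|\mathbf S^{\tau_i}|/|\mathbf S^{\tau_in}|$. Since $\mathbf S^{\tau_i}\subseteq\mathbf S^{\tau_in}$, we have $0<h\le1$. The function $h$ depends only on $\gcd(n,\mathcal L)$, where $\mathcal L$ is the least common multiple of the periods. It equals $1$ when $n$ has no prime factor up to $\tau$. Its mean therefore satisfies $\bar h=\Omega(1/\log\tau)$.

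Put $Y=\tau^v$. A window of $H$ rounds corresponds to a real interval $I$ of values of $n$, of length $|I|=H/\tau_i\ge\tau Y$. It suffices to prove

$$\Big|\sum_{n\in I}h(n)-|I|\bar h\Big|\le|I|\,(C/v)^v\log^2\tau.\tag{3}$$

Below, $d$ and $r$ range over divisors of $\mathcal L$, and $\mu$ is the Möbius function. Define $\hat h(d)=\sum_{c\mid d}\mu(d/c)h(c)$. Then

$$h(n)=\sum_{d\mid n}\hat h(d),\qquad\bar h=\sum_d\frac{\hat h(d)}d,\qquad|\hat h(d)|\le2^{\omega(d)}.$$

We claim that

$$\Big|\sum_{d\mid n,\ d>Y}\hat h(d)\Big|\le\sum_{r\mid n,\ Y<r\le\tau Y}2^{\omega(r)}.\tag{4}$$

We may assume $n\mid\mathcal L$. List the prime factors of each $d>Y$ in nondecreasing order, and group the terms by the shortest initial product $r$ that exceeds $Y$. Then $Y<r\le\tau Y$.

Fix a group, and write $r=r'p^j$, where $p$ is the largest prime factor of $r$ and $p\nmid r'$. Let $n_1$ be the part of $n$ composed of primes at least $p$. Let $n_2$ be $p^{j-1}$ times the part composed of primes greater than $p$. The group consists exactly of the numbers $r'm$ with $m\mid n_1$ and $m\nmid n_2$. By Möbius inversion in $r'$, its sum is

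$$\sum_{c\mid r'}\mu(r'/c)\,\big(h(cn_1)-h(cn_2)\big).$$

This has absolute value at most $2^{\omega(r)}$, which proves (4).

The number of multiples of $d$ in $I$ is within $1$ of $|I|/d$. For $r\le\tau Y$, the number of multiples of $r$ is at most $2|I|/r$. By (4), the left side of (3) is thus at most

$$\sum_{d\le Y}2^{\omega(d)}+3|I|\sum_{d>Y}\frac{2^{\omega(d)}}d\ \le\ 4|I|\,Y^{-s}\sum_d\frac{2^{\omega(d)}}{d^{1-s}}\ \le\ 4|I|\,Y^{-s}\prod_{p\le\tau}(1-p^{s-1})^{-2}$$

for any $s\in(0,1)$. Choose $s=\log v/\log\tau\le1/10$, so that $Y^{-s}=v^{-v}$. By convexity, $p^s\le1+v\log p/\log\tau$ for $p\le\tau$. Mertens' estimates then give

$$\sum_{p\le\tau}p^{s-1}\le\log\log\tau+O(v).$$

Also $\sum_pp^{2s-2}=O(1)$. The product is therefore at most $C^v\log^2\tau$, and (3) follows. $\square$

Balance implies convergence by a window argument of the kind used in [5, 6].

**Lemma 7.** *Suppose that the weights are $(H,\rho)$-balanced, where $H$ is an integer, $\tau\le H\le T$ and $\rho\le1$. Then some tuning with $a_i=c_i=\delta_i=\eta_g=1$ has*

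$$\mathrm{err}_T^2=O\big(\rho^2+(H/T)^{2/3}+(\tau/T)^{1/2}\big).$$

*The same holds if $A^t$ is replaced by $1$ in (1) and in the definition of $W_i$.*

*Proof.* In both cases, each $\pi_i$ is rational and at least $1/(N\tau)$. Put

$$\gamma=\tfrac16\min\{(H^2T)^{-1/3},(\tau T)^{-1/2}\},\qquad\lambda=\gamma H\le\tfrac16.$$

Choose integers $k_i$ proportional to $1/\pi_i$, and choose $\eta_l$ so that $\gamma_i=\eta_lk_i=\gamma/(N\pi_i)$. Then $\gamma_i\le\gamma\tau\le\lambda$.

Let $\mathbf x_j=\mathbf w^{jH}$, and let block $j$ consist of rounds $jH+1,\dots,(j+1)H$. The difference $\mathbf x_j-\mathbf x_{j+1}$ is a combination of stochastic gradients with deterministic nonnegative coefficients. Each coefficient is at most $\gamma\tau$. Those of device $i$ sum to within $\rho\lambda/N$ of $\lambda/N$, so their total is at most $2\lambda$.

Every stochastic gradient has $L^2$ norm at most $2$. By Minkowski's inequality, every global model in block $j$ is within $4\lambda$ of both $\mathbf x_j$ and $\mathbf x_{j+1}$ in $L^2$. Every local iterate is within $2\lambda$ of the model it started from. Since $\tau\le H$, every gradient applied in block $j$ was evaluated within $6\lambda$ of $\mathbf x_j$ in $L^2$. By smoothness,

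$$\mathbf x_{j+1}=\mathbf x_j-\lambda\big(\nabla F(\mathbf x_j)+\mathbf e_j+\mathbf n_j\big),\qquad\mathbb E\|\mathbf e_j\|^2\le(\rho+12\lambda)^2,$$

where $\mathbf n_j$ collects the sampling noise.

Order the samples by the round in which their report is applied, then by device and local step. In this order the noise terms are martingale differences, and $\mathbf x_j$ depends only on samples from earlier blocks. Hence

$$\mathbb E\langle\nabla F(\mathbf x_j),\mathbf n_j\rangle=0,\qquad\mathbb E\|\mathbf n_j\|^2\le\lambda^{-2}\cdot\gamma\tau\cdot2\lambda=2\gamma\tau/\lambda.$$

Smoothness, Young's inequality and $\lambda\le1/6$ now give

$$\mathbb EF(\mathbf x_{j+1})\le\mathbb EF(\mathbf x_j)-\frac\lambda4\mathbb E\|\nabla F(\mathbf x_j)\|^2+\frac{3\lambda}4(\rho+12\lambda)^2+3\lambda\gamma\tau.$$

Summing over $J=\lceil T/H\rceil$ blocks, we obtain

$$\frac1J\sum_{j<J}\mathbb E\|\nabla F(\mathbf x_j)\|^2\le\frac4{\gamma T}+3(\rho+12\lambda)^2+12\gamma\tau.$$

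For $jH\le t<(j+1)H$, we have $\mathbb E\|\nabla F(\mathbf w^t)\|^2\le2\mathbb E\|\nabla F(\mathbf x_j)\|^2+32\lambda^2$. Since $JH\le2T$, substituting the value of $\gamma$ finishes the proof. $\square$

The integers $k_i$ in this proof can be large. If they are prescribed instead, the same proof applies with $\eta_l\max_ik_i\le\gamma\tau$ and with the weights $c_i$ chosen to give the same $\gamma_i$.

**Proof of Theorem 2.** We always have $\mathrm{err}_T\le1$, so we may assume $u\ge10$. Put

$$H=\lceil T/u^{3u}\rceil,\qquad v=u\Big(1-\frac{3\log u}{\log\tau}\Big)-2.$$

Then $u/2\le v\le u$ and $\tau^{v+2}\le H\le T$. Lemma 6 gives balance with

$$\rho\le C^uu^{-u(1-3\log u/\log\tau)}\log^3\tau.$$

If $\rho>1$, there is nothing to prove. Otherwise apply Lemma 7. Its other two terms contribute $(H/T)^{1/3}\le2u^{-u}$ and $(\tau/T)^{1/4}\le\tau^{-u/10}\le u^{-u}$ to $\mathrm{err}_T$. $\square$

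### 4.4 Proofs of the Corollaries

**Proof of Corollary 1.** First consider $T<\tau^2$. If $T\ge\tau_0^2$, Theorem 1 gives

$$\mathcal E(T,\tau)\ge\mathcal E(T,\sqrt T)=\Omega(1/\log\tau),$$

which exceeds $\varepsilon$ for large $\tau$. If $T<\tau_0^2$, a single device of period $T\le\tau$ makes no report before round $T$, so the error is a positive constant.

Now fix $\eta\in(0,1)$. For $2\le u\le(1-\eta)\ell/\log\ell$, Theorem 1 gives

$$\log(1/\mathcal E)\le u\log(Cu\log u)+\log\log\tau\le(1-\eta+o(1))\ell.$$

So none of these horizons suffices. For $T=\lceil\tau^{(1+\eta)\ell/\log\ell}\rceil$, we have $\log u=o(\log\tau)$, and Theorem 2 gives

$$\log(1/\mathcal E)\ge(1-o(1))u\log u-3\log\log\tau\ge(1+\eta-o(1))\ell.$$

So this horizon suffices. $\square$

**Proof of Corollary 2.** Choose $T$ with $\frac12\tau^{1/10}\le u\le\tau^{1/10}$. For large $\tau$, Theorem 1 gives $\mathcal E\ge\tau^{-u/8}$. Hence

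$$K(\tau)\ge\sqrt T\,\mathcal E^2\ge\tau^{u/4}\ge\exp(\tau^{1/10}).$$

For the upper bound, all weights are $(H,0)$-balanced with $H=\mathrm{lcm}(1,\dots,\lceil\tau\rceil)=e^{O(\tau)}$. Lemma 7 gives $\mathcal E^2=O(\sqrt{H/T})$ for $T\ge H$, and this bound is trivial for $T<H$. $\square$

**Proof of Corollary 3.** Let $\tau=\tau_{\max}$. We may assume $T\ge\tau$. Periods that are powers of two give $(\tau,0)$-balanced weights, so Lemma 7 applies with $H=\tau$.

Without normalization, $W_i(t)=\lfloor t/\tau_i\rfloor$. These weights are $(H,\tau/H)$-balanced for every $H$, so Lemma 7 applies with $H=\lceil\tau^{3/4}T^{1/4}\rceil$. $\square$

## 5 Conclusion

We determined how far static tuning can improve self-normalized periodic aggregation when the guarantee is stated in terms of the maximum staleness. In the range of Corollary 1, the round complexity is $\tau^{(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$. Adjusting the local updating frequencies and the local learning rate attains this exponent, and additional device weights do not improve it. On the other hand, slowing each device by less than a factor of two, so that its period is a power of two, permits a polynomial rate. A rule that chooses local updating frequencies and compression rates should therefore account for the divisibility of the resulting periods, unless the normalization is removed.

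The lower bound is asymptotic and worst-case, so it does not conflict with the ten-device experiments of [1]. It concerns the time-averaged gradient norm and uses exact periods, a common start and constant parameters. It does not cover random timing jitter, time-varying learning rates or servers that store past updates. How much jitter is needed to restore a polynomial rate remains open.

## References

1. J. Song, J. Luo, R. Lu, S. Xie, B. Chen, Z. Wang. A joint approach to local updating and gradient compression for efficient asynchronous federated learning. arXiv:2407.05125, 2024.
2. C.-H. Hu, Z. Chen, E. G. Larsson. Scheduling and aggregation design for asynchronous federated learning over wireless networks. arXiv:2212.07356, 2022.
3. J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
4. K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.
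5. A. Mahran, A. Maranjyan, P. Richtárik. Rescaled asynchronous SGD: optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.
6. S. Wang, M. Ji. A unified analysis of federated learning with arbitrary client participation. NeurIPS, 2022.
7. A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.
8. X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
9. A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.
10. H. Maier. Primes in short intervals. Michigan Math. J. 32, 1985.
11. J. Friedlander, A. Granville, A. Hildebrand, H. Maier. Oscillation theorems for primes in arithmetic progressions and for sifting functions. J. Amer. Math. Soc. 4, 25–86, 1991.
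12. A. Granville, K. Soundararajan. An uncertainty principle for arithmetic sequences. Ann. of Math. 165, 2007.
13. G. Tenenbaum. Crible d'Ératosthène et modèle de Kubilius. In *Number Theory in Progress*, de Gruyter, 1999.
14. N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica 10, 1990.
15. M. N. Huxley. On the difference between consecutive primes. Invent. Math. 15, 1972.
16. T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
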